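# A Smoothness Threshold for Hallucination in Kernel Learning with One Observed Modality per Record

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a learner with well-behaved training residuals make unbounded errors once the missing modalities return? Pylorof and Garcia bound the error of observability-aware learning in finite dimension and leave infinite-dimensional kernel spaces uncovered. We determine how far boundedness extends in one such setting: a periodic Matérn kernel of smoothness $\nu$, uniform i.i.d. inputs, noise-free labels, and records that show one of $d$ modalities, each with $q$ features. For their scalar and directional laws, under an explicit step-size condition, the time-averaged expected risk on complete inputs is $O(T^{2\sigma/(2\nu+q)})$ after $T$ steps. Here $\sigma$ is determined by an equation in gamma functions, and is positive exactly when $\nu>2$ and $d$ exceeds an explicit threshold. In that regime we prove a matching lower bound, for almost every choice of modality frequencies and for all targets outside a proper closed subspace.

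## 1 Introduction

Pylorof and Garcia (2026) train on masked inputs in order to predict on complete ones. Their Proposition 1 bounds the parameter error by a decaying term plus a multiple of a residual mismatch. It needs a finite window of data to excite the whole space, so it is confined to finite-dimensional active subspaces. They single out kernel methods as the case where this restriction matters.

The rank obstruction they identify rules out finite-window contraction. It leaves open a weaker and more useful guarantee, namely that *predictions on complete inputs stay bounded*. We study this guarantee for periodic Matérn kernels, with uniform inputs and one modality visible per record, at the step sizes of Assumption 2.

- If $\nu\le2$, the time-averaged expected risk is bounded for every number of modalities.
- If $\nu>2$, it is bounded for $d\le d_*(\nu,q)$. For larger $d$ and generic frequencies and targets, it grows as an exact power of $T$. The scalar and directional laws have the same exponent.
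- In the second regime, no learner has a complete-input error bound that is linear in the size of an arbitrary bounded label disturbance, even for targets in the unit ball of the active subspace.

For example, take $\nu=4$, fifteen scalar sensors, and the target $\cos x_1$. The risk diverges even if the visible sensor is the first one with probability arbitrarily close to, but less than, one. Masking alone causes this: on unmasked data the same laws have average risk $O(1/T)$.

## 2 A canonical masked kernel problem

### 2.1 Data and kernel

Fix integers $d\ge2$, $q\ge1$ and a real $\nu>0$. Put $a=2\nu+q$ and $\langle n\rangle=(1+|n|^2)^{1/2}$. Tori built from $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the uniform probability measure, with $L^2$ norm $\|\cdot\|_{L^2}$. On $(\mathbb T^q)^d$, the periodic Matérn kernel is
$$k(x,x')=\sum_{n\in(\mathbb Z^q)^d}\Lambda(n)e^{\mathrm i n\cdot(x-x')},\qquad \Lambda(n)\propto\langle n\rangle^{-2\nu-qd},\qquad \sum_n\Lambda(n)=1 .$$
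Its real reproducing kernel Hilbert space $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum|\hat f(n)|^2/\Lambda(n)$.

Let $\iota_i$ place a point of $\mathbb T^q$ in modality $i$ and zeros elsewhere, and let $Z=\bigcup_i\iota_i(\mathbb T^q)$. The *active subspace* $\mathcal U$ is the closed span of $\{k(\cdot,z):z\in Z\}$.

**Assumption 1 (one modality per record).** The inputs $x_t$ are i.i.d. uniform, and $y_t=f^*(x_t)$ with $f^*\in\mathcal H$. The learner sees $\tilde x_t=\iota_{i_t}(x_{t,i_t})$, where the $i_t$ are i.i.d., independent of the inputs, with probabilities $p_1,\dots,p_d>0$.

### 2.2 Observability-aware updates

With $k_t=k(\cdot,\tilde x_t)$ and $f_0=0$, both laws of Pylorof and Garcia take the form
$$f_{t+1}=f_t+\eta\,\big(y_t-f_t(\tilde x_t)\big)B_t^{-1}k_t. \tag{1}$$

**Assumption 2 (dissipative tuning).** We have $\epsilon>0$ and one of the following.

- *Scalar law:* $B_t=(1+\epsilon)I$ and $0<\eta<2(1+\epsilon)$.
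- *Directional law:* $B_t=\epsilon I+(1-\beta)\sum_{j=0}^t\beta^jk_{t-j}\otimes k_{t-j}$, with $0<\beta<1$ and
$$2\eta>1-\beta+\frac{\eta^2}{\epsilon+1-\beta}.$$

Since $k(x,x)=1$, the scalar law is also masked SGD. The directional condition always holds at $\eta=1-\beta$. It also holds for both tunings of their first experiment ($\beta=0.99$, $\epsilon=0.05$, $\eta\in\{0.008,0.02\}$).

We measure performance by
$$\bar R_T=\frac1T\sum_{t<T}\mathbb E\|f_t-f^*\|_{L^2}^2 .$$
Positive constants $c,C$ may depend on $d,q,\nu,p,f^*$, the tuning and any fixed test function, but not on time or on the scale $h$ below.

**Lemma 1 (dissipation).** Under Assumption 2, for arbitrary inputs and labels, any starting state $f_{t_0}$ and any $v\in\mathcal H$,
$$\|f_t-v\|_{\mathcal H}^2+\sum_{j=t_0}^{t-1}\big(y_j-f_j(\tilde x_j)\big)^2\le C\Big(\|f_{t_0}-v\|_{\mathcal H}^2+\sum_{j=t_0}^{t-1}\big(y_j-v(\tilde x_j)\big)^2\Big).$$

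All proofs are in Appendix A. Taking $v=0$ shows that the average squared training residual is bounded on every run, and that $\bar R_T=O(T)$. Without masking, taking $v=f^*$ gives $\bar R_T=O(1/T)$.

### 2.3 The mismatch at the junction

On modality $i$ the learner is asked to fit $m_i(\xi)=\mathbb E[f^*(x)\mid x_i=\xi]$. We write $m(\iota_i\xi)=m_i(\xi)$ for $\xi\neq0$. The $d$ pieces of $Z$ meet at the origin, where the requested values
$$b_i=m_i(0)$$
generally disagree. The learner reconciles them within a shrinking neighborhood of the origin. Our task is to find what this local repair does to predictions elsewhere.

## 3 The geometry of the junction

### 3.1 The growth exponent

Let $\rho$ be the probability density on $\mathbb R^q$ proportional to $(1+|\omega|^2)^{-\nu-q}$. Define
$$M(z)=\int|\omega|^z\rho(\omega)\,d\omega=\frac{\Gamma(\frac{q+z}2)\,\Gamma(\nu+\frac{q-z}2)}{\Gamma(\frac q2)\,\Gamma(\nu+\frac q2)},\qquad D(z)=1+(d-1)M(z).$$
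Let $\sigma$ be the largest real part of a zero of $D$ in $0\le\operatorname{Re}z\le\nu$, with $\sigma=0$ if there is no such zero.

**Lemma 2 (location of the zeros).**

1. On $\operatorname{Re}z=\nu$ we have $0<M<1$. The only zero of $1-M$ in $0\le\operatorname{Re}z\le\nu$ is a simple zero at $0$.
2. On $\operatorname{Re}z=\sigma$, the function $D$ has either no zero or exactly two, $\zeta$ and $\bar\zeta$, which are simple and nonreal.
3. If $\nu\le2$, then $\sigma=0$. If $\nu>2$, there is a least $\tau_*>0$ with $M(\mathrm i\tau_*)<0$, and
$$\sigma>0\iff d>d_*:=1+1/|M(\mathrm i\tau_*)| .$$
For $\nu>2$ we also have $\sigma<\nu-2$, and $\sigma\to\nu-2$ as $d\to\infty$.

### 3.2 From observed modalities to complete inputs

Let $\Lambda_1$ and $\Lambda_2$ be the marginals of $\Lambda$ on one and two modalities. For complex sequences $\mu$ on $\mathbb Z^q$, set
$$\|\mu\|_s^2=\sum_n\langle n\rangle^{2s+q}|\mu(n)|^2,\qquad (P\mu)(n)=\sum_l\frac{\Lambda_2(n,l)}{\Lambda_1(l)}\mu(l),\qquad Q=I+(d-1)P .$$
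Let $X_s$ be the Hilbert space with norm $\|\cdot\|_s$. Let $E_i\mu$ be the function on $(\mathbb T^q)^d$ with Fourier coefficients $\Lambda(n)\mu(n_i)/\Lambda_1(n_i)$. Write $g_i[f]$ for the sequence of Fourier coefficients of $f\circ\iota_i$.

**Lemma 3 (index count).** Let $-q/2\le s\le\nu$ and $\lambda\in\{-1,d-1\}$. If $1+\lambda M$ has no zero on $\operatorname{Re}z=s$, then $I+\lambda P$ is Fredholm on $X_s$. Its index is the number of zeros of $1+\lambda M$ in $s<\operatorname{Re}z<\nu$.

**Lemma 4 (structure of the active subspace).** Each $f\in\mathcal U$ is uniquely $\sum_iE_i\mu_i$ with $\mu_i\in X_\nu$ and $\sum_n\mu_i(n)$ independent of $i$. Moreover,
$$g_i[f]=\mu_i+\sum_{j\ne i}P\mu_j,\qquad \|f\|_{\mathcal H}\asymp\sum_i\|\mu_i\|_\nu\asymp\sum_i\|g_i[f]\|_\nu. \tag{2}$$
Any $d$ real functions with Fourier coefficients in $X_\nu$ and a common value at $0$ are the restrictions $f\circ\iota_i$ of a unique $f\in\mathcal U$.

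Put $\ell_z(\mu)=\sum_n\langle n\rangle^z\mu(n)$. Define $\ell(f)=\ell_\zeta(\sum_ig_i[f])$ if $\zeta$ exists, and $\ell(f)=0$ otherwise.

**Lemma 5 (one functional controls extrapolation).** There is $s\in(-1/2,\sigma)$ such that every $f\in\mathcal U$ satisfies
$$c|\ell(f)|-C\sum_i\|g_i[f]\|_s\ \le\ \|f\|_{L^2}\ \le\ C|\ell(f)|+C\sum_i\|g_i[f]\|_s .$$

## 4 Stability analysis

### 4.1 Closed-loop dynamics at the junction scale

Assumptions 1 and 2 are in force through Proposition 1. For a large integer $T$, put $h=T^{-1/a}$. Let $u_t$ follow (1) with labels $m(\tilde x_t)$, and let $r_t=(m-u_t)(\tilde x_t)$. Define
$$\theta_t=T^{-1}(1-1/T)^t,\qquad \bar u=\sum_{t\ge0}\theta_t\,\mathbb Eu_t,\qquad N_h(\mu)^2=h^{-q}\|\mu\|_{\ell^2}^2+h^{2\nu}\|\mu\|_\nu^2 .$$
Comparing weights, and using Cauchy–Schwarz with $0\le\sigma<\nu$, gives
$$\|\mu\|_s\le h^{-s}N_h(\mu)\quad(-q/2\le s\le\nu),\qquad |\ell_\zeta(\mu)|\le Ch^{-\sigma}N_h(\mu). \tag{3}$$

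A *test tuple* consists of real radial functions $W_1,\dots,W_d\in C_c^\infty(\mathbb R^q)$ with a common value at $0$. Let $w_h\in\mathcal U$ have restrictions $W_i(\cdot/h)$. Then $g_i[w_h](n)=h^q\widehat W_i(hn)$, where $\widehat W(\omega)=(2\pi)^{-q}\int W(\xi)e^{-\mathrm i\omega\cdot\xi}d\xi$. Hence $N_h(g_i[w_h])\le C$ and $\|w_h\|_{\mathcal H}\le Ch^{-\nu}$.

**Lemma 6 (moment bounds).** We have $\mathbb Ef_t=\mathbb Eu_t$, $\mathbb E\|f_t-u_t\|_{L^2}^2\le C$, and
$$\frac1T\sum_{t<T}\mathbb EN_h(g_i[u_t]-\hat m_i)^2\le C,\qquad N_h(g_i[\bar u]-\hat m_i)\le C,\qquad \sum_t\theta_t\mathbb Er_t^2\le Ch^q .$$

The next lemma shows that, at this scale, directional preconditioning only changes the speed of learning.

**Lemma 7 (effective scalar gain).** There is $\kappa>0$ such that, for every test tuple,
$$\frac{\langle\bar u,w_h\rangle_{\mathcal H}}{T-1}=\kappa\sum_ip_i\int_{\mathbb T^q}(m_i-\bar u\circ\iota_i)\,W_i(\cdot/h)+o(h^q).$$

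### 4.2 The limiting profile

Suppose $\sigma>0$. Let $H^2$ be the Hardy space of the strip $-q/2<\operatorname{Re}z<\nu$. It consists of the holomorphic functions with uniformly bounded $L^2$ norms on vertical lines. Put $\mathbf M=(1-M)I+M\mathbf 1\mathbf 1^{\mathsf T}$. For $F\in(H^2)^d$ and $p\in(0,\infty)^d$, define
$$\mathcal E_p(F)=\sum_ip_i\int|F_i(-\tfrac q2+\mathrm i\tau)|^2d\tau+\int(F^*\mathbf M^{-1}F)(\nu+\mathrm i\tau)\,d\tau .$$
On $\operatorname{Re}z=\nu$, the eigenvalues $1-M$ and $D$ of $\mathbf M$ lie between two positive constants. So $\mathcal E_p$ is an equivalent squared norm, and it has a unique minimizer $F$ subject to $F(0)\in-b+\mathbb C\mathbf 1$. Set
$$L_p(b)=\sum_iF_i(\zeta),$$
which is linear in $b$.

**Lemma 8 (asymptotic amplitude).** As $T\to\infty$, $h^\sigma|\ell(\bar u)|$ converges to a positive constant times $|L_p(b)|$.

**Lemma 9 (the amplitude does not vanish).** The set $\mathcal P$ of positive probability vectors with $L_p(1,0,\dots,0)\ne0$ is open and has full measure in the simplex. It contains $(1-(d-1)\varepsilon,\varepsilon,\dots,\varepsilon)$ for all small $\varepsilon>0$.

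### 4.3 Sharp growth of the complete-input risk

**Proposition 1 (boundedness threshold and exact exponent).** Suppose Assumptions 1 and 2 hold, and let $\gamma=2\sigma/(2\nu+q)$.

1. For every $p$ and $f^*$, we have $\bar R_T\le CT^\gamma$. In particular, $\bar R_T$ is bounded if $\nu\le2$, or if $\nu>2$ and $d\le d_*$.
2. If $\nu>2$, $d>d_*$ and $L_p(b)\ne0$, then $\gamma>0$ and, for all large $T$,
$$\boxed{cT^\gamma\le\bar R_T\le CT^\gamma .}$$
For $p\in\mathcal P$, this applies to every $f^*$ outside a proper closed subspace of $\mathcal H$. It applies to the cosine of the first feature of the first modality, and also to some targets in $\mathcal U$.

For targets in $\mathcal U$, the whole error trajectory lies in the invariant active subspace, on which $\mathbb E[k_t\otimes k_t]$ is injective. Invariance and excitation of every direction therefore do not suffice in infinite dimension.

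If the disturbance may be any bounded sequence, changing the algorithm cannot restore a linear gain.

**Proposition 2 (no learner has a finite disturbance gain).** Let $\nu>2$, $d>d_*$, and let $\delta>0$ be small. There is $f\in\mathcal U$ with
$$\|f\|_{\mathcal H}\le1,\qquad \sup_Z|f|\le\delta,\qquad \|f\|_{L^2}\ge c\,\delta^{1-\sigma/\nu}.$$
Consequently, suppose a learner receives inputs in $Z$ and labels within $\delta$ of $f^*(\tilde x_t)$. Its worst-case $L^2$ error, over such labels and over $f^*$ in the unit ball of $\mathcal U$, is at least $c\,\delta^{1-\sigma/\nu}$ at every time.

### 4.4 Special cases

**Rough kernels.** Matérn $1/2$ and $3/2$ give bounded average risk for all $d$ and $q$. Matérn $5/2$ does not.

**An explicit threshold.** For $q=1$ and $\nu=4$,
$$M(\mathrm i\tau)=\frac{(1-\mathrm i\tau)(3-\mathrm i\tau)(5-\mathrm i\tau)(7-\mathrm i\tau)}{105\cosh(\pi\tau/2)} .$$
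For $\tau>0$ the numerator is real only at $\tau=\sqrt{11}$, where it equals $-720$. Thus $d_*=1+\frac7{48}\cosh(\pi\sqrt{11}/2)\approx14.35$. Fourteen sensors give bounded average risk, and fifteen generically do not.

**Smooth kernels with many modalities.** As $d\to\infty$, $\gamma\to2(\nu-2)/(2\nu+q)$, which approaches $1$ for large $\nu$. The bound $O(T)$ from Lemma 1 therefore admits no kernel-independent improvement in its exponent.

### 4.5 Limits and scope

Proposition 1 concerns expected risk averaged over time. It does not treat records with several visible modalities, or directional step sizes outside Assumption 2, which excludes very small $\eta$. Its lower bound is silent when $L_p(b)=0$. By symmetry, this includes exactly equal frequencies. Nothing here contradicts the finite-dimensional proposition of Pylorof and Garcia.

## 5 Related work

### 5.1 Prediction with missing values

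Le Morvan et al. (2021) prove consistency of impute-then-regress procedures on incomplete inputs, and show that the optimal regression function can be discontinuous. Our junction mismatch is a discontinuity of this kind. Bullins et al. (2016) prove precision floors for linear learners that see few attributes. The phenomenon here is different: the complete-input risk grows without bound, even for a function of a single feature.

### 5.2 Online least squares

Lemma 1 is a standard energy argument, in the spirit of Hassibi et al. (1996). At $\eta=1-\beta$ the directional law is a rescaling of exponential resetting recursive least squares, for which Lai and Bernstein (2023) prove finite-dimensional robustness under persistent excitation. Kernel LMS analyses such as Dieuleveut and Bach (2016) control risk under the training distribution. Here the test distribution is singular with respect to it.

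### 5.3 Kernel extension and singular geometry

Hangelbroek et al. (2010) bound Lebesgue constants for certain kernels at quasi-uniform sites that fill a manifold. Winkle (2026) studies minimal-norm extension from a subgroup, whereas $Z$ is a union of subgroups. The first identity in (2) is the system of normal equations for additive approximation (Breiman and Friedman, 1985).

Reading singular exponents from a Mellin symbol is the method of Kondrat'ev (1967). The closest analogue we know of our instability is the failure of higher-order maximum principles at conical points (Maz'ya and Rossmann, 1992). We use Krein's (1958) index theorem, and Lemma 9 adapts the classical proof that Szegő extremal functions have no zeros. To our knowledge, the threshold $\nu=2$, the critical number $d_*$ and the growth law for these learners are new.

## 6 Conclusion

In this model, boundedness of complete-input risk extends to infinite dimension for all targets and frequencies exactly when $1+(d-1)M$ has no zero in $0<\operatorname{Re}z<\nu$. That condition depends only on the kernel and the modality structure. When it fails, the scalar and directional laws generically diverge at the same order, while their average squared training residuals stay bounded.

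## References

- L. Breiman and J. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *JASA* 80.
- B. Bullins, E. Hazan and T. Koren (2016). The limits of learning with missing data. *NeurIPS*.
- A. Dieuleveut and F. Bach (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.
- T. Hangelbroek, F. Narcowich and J. Ward (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- B. Hassibi, A. Sayed and T. Kailath (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44.
- V. Kondrat'ev (1967). Boundary problems for elliptic equations in domains with conical or angular points. *Trudy Moskov. Mat. Obshch.* 16.
- M. Krein (1958). Integral equations on a half-line with kernel depending upon the difference of the arguments. *Uspekhi Mat. Nauk* 13.
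- B. Lai and D. Bernstein (2023). Generalized forgetting recursive least squares: Stability and robustness guarantees. arXiv:2308.04259.
- M. Le Morvan, J. Josse, E. Scornet and G. Varoquaux (2021). What's a good imputation to predict with missing values? *NeurIPS*.
- V. Maz'ya and J. Rossmann (1992). On the Agmon–Miranda maximum principle for solutions of strongly elliptic equations in domains of $\mathbb R^n$ with conical points. *Ann. Global Anal. Geom.* 10.
- D. Pylorof and H. Garcia (2026). Closing the loop in learning with missing data. arXiv, August 2026.
- D. Winkle (2026). Minimal-norm extensions of stationary kernels on subgroups of locally compact abelian groups and Gaussian conditioning. arXiv:2608.04853.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

In this proof write $r=y_t-f_t(\tilde x_t)$, $\delta=y_t-v(\tilde x_t)$ and $V_t=\langle f_t-v,B_{t-1}(f_t-v)\rangle$.

For the directional law, with $B_{-1}=\epsilon I$, we have
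$$\epsilon I+(1-\beta)k_t\otimes k_t\preceq B_t\preceq B_{t-1}+(1-\beta)k_t\otimes k_t .$$
Since $\langle f_t-v,k_t\rangle=\delta-r$, expanding (1) gives
$$V_{t+1}\le V_t+(1-\beta)(\delta-r)^2+2\eta r(\delta-r)+\frac{\eta^2\|k_t\|^2}{\epsilon+(1-\beta)\|k_t\|^2}\,r^2 .$$
For the scalar law, $V_{t+1}=V_t+2\eta r(\delta-r)+\eta^2r^2/(1+\epsilon)$.

As $\|k_t\|=1$, Assumption 2 makes the coefficient of $r^2$ negative in both cases. Young's inequality gives
$$V_{t+1}\le V_t-c_0r^2+C\delta^2 \tag{4}$$
with $c_0>0$. Sum over time and use $\epsilon I\preceq B_t\preceq(1+\epsilon)I$. ∎

Because Assumption 2 is strict, (4) also holds for feature vectors of norm slightly above one.

We record one further identity. Multiplying the definition of $B_t$ by $B_t^{-1}k_t$ gives, for the directional law,
$$\eta B_t^{-1}k_t=\sum_{j=0}^tc_{t,j}k_{t-j},\qquad c_{t,j}=\frac\eta\epsilon\Big(1_{j=0}-(1-\beta)\beta^j\langle k_{t-j},B_t^{-1}k_t\rangle\Big). \tag{5}$$
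Thus $|c_{t,j}|\le C\beta^j$, and all iterates lie in $\mathcal U$.

### A.2 Proof of Lemma 2

By Stirling's formula, $M\to0$ as $|\operatorname{Im}z|\to\infty$, uniformly on $-q/2\le\operatorname{Re}z\le\nu$. So $D$ and $1-M$ have finitely many zeros there.

On the real axis $M$ is strictly log-convex, with $M(0)=M(2\nu)=1$. Hence $M'(0)<0$ and $M<1$ on $(0,\nu]$. The integral formula gives $|M(z)|<M(\operatorname{Re}z)$ for nonreal $z$. On $\operatorname{Re}z=\nu$ the two gamma factors are conjugate, so $M>0$. This proves part 1.

For $0\le s<\nu$ and $\tau>0$, with $\psi$ the digamma function, the phase is
$$\Phi(s,\tau):=-\operatorname{Im}\log M(s+\mathrm i\tau)=\int_{(q+s)/2}^{\nu+(q-s)/2}\operatorname{Im}\psi(u+\mathrm i\tau/2)\,du .$$
For $u\ge1/2$ and $y>0$,
$$0<\operatorname{Im}\psi(u+\mathrm iy)=\sum_{j\ge0}\frac y{(u+j)^2+y^2}\le\frac\pi2\tanh\pi y ,$$
and the sum tends to $\pi/2$ as $y\to\infty$.

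Also $\operatorname{Re}\psi'>0$ on the half-plane $u\geq1/2$. Indeed, it is harmonic, vanishes at infinity, and equals $\pi^2/(2\cosh^2\pi y)$ on the boundary by the reflection formula.

Therefore $\Phi_s<0$ and $\Phi_\tau>0$, and $\Phi(s,\cdot)$ increases from $0$ to $(\nu-s)\pi/2$. By the Cauchy–Riemann equations, $|M|$ is strictly decreasing in both $s$ and $\tau$, and $M'\ne0$. As $D>0$ on the real axis, part 2 follows.

A zero of $D$ with $\tau>0$ needs $\Phi\ge\pi$, and hence $s<\nu-2$. This settles $\nu\le2$.

For $\nu>2$ and $s\in[0,\nu-2)$, let $\tau(s)$ solve $\Phi=\pi$. This function is continuous, increases from $\tau_*$, and tends to infinity as $s\to\nu-2$. So $|M(s+\mathrm i\tau(s))|$ decreases continuously and strictly from $|M(\mathrm i\tau_*)|$ to $0$.

Every zero $s+\mathrm i\tau$ with $\tau>0$ has $\tau\ge\tau(s)$, so $(d-1)|M(s+\mathrm i\tau(s))|\ge1$. Conversely, equality produces a zero. Part 3 follows. ∎

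### A.3 Proof of Lemma 3

For $R\geq1$, a convergent lattice sum of a power of $R^2+|j|^2$ equals the corresponding integral up to a factor $1+O(1/R)$, because the logarithmic gradient is $O(1/R)$. Applying this to the marginals gives, for some $c_1>0$,
$$\Lambda_1(l)=c_1\langle l\rangle^{-a}\big(1+O(\langle l\rangle^{-1})\big),\qquad P(n,l)=\langle l\rangle^{-q}\rho\big(n/\langle l\rangle\big)\big(1+O(\langle l\rangle^{-1})\big). \tag{6}$$

Conjugate $P$ by the weight $\langle n\rangle^{s+q/2}$, and regard the resulting matrix as a kernel on $L^2(\mathbb R^q)$ that is constant on unit cubes. This adds only an identity summand to $I+\lambda P$. Compare that kernel with
$$K_s(\omega,v)=|\omega|^{s+q/2}|v|^{-s-3q/2}\rho(\omega/|v|)\,1_{|\omega|,|v|\ge1}.$$
Let $R_+$ and $R_-$ be the larger and smaller of $\langle\omega\rangle$ and $\langle v\rangle$. Both kernels are $O(R_+^{-q})$, and by (6) their difference is $O(R_+^{-q}R_-^{-1})$. The squared integral of this difference is at most $C\int\langle\omega\rangle^{-q-2}d\omega<\infty$. So the difference is a compact operator.

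The operator $K_s$ maps into the radial functions supported in $|\omega|\ge1$, and vanishes on their orthogonal complement. The substitution $|\omega|=e^y$, with unitary normalization, turns it into convolution on $L^2(0,\infty)$. The convolution kernel is integrable, with Fourier transform $M(s+\mathrm i\tau)$.

Krein's theorem states the following. For $K\in L^1(\mathbb R)$, the operator $F\mapsto F+\int_0^\infty K(\cdot-y)F(y)\,dy$ is Fredholm on $L^2(0,\infty)$ if $1+\int K(y)e^{\mathrm i\tau y}dy$ has no real zero. Its index is minus the winding number of this symbol.

In our case the winding number on $\operatorname{Re}z=\nu$ is zero, by Lemma 2. The argument principle in the strip gives the stated index. ∎

### A.4 Proof of Lemma 4

Give $X_\nu$ the equivalent inner product $[\mu,\mu']=\sum\bar\mu\mu'/\Lambda_1$. Then $P$ is self-adjoint.

The gamma integral expresses $\Lambda$ as a positive mixture of the products $\prod_ie^{-u|n_i|^2}$. So $\Lambda_2$ is a positive semidefinite matrix, $P\succeq0$, and $Q$ is invertible on $X_\nu$. With $\phi=\mu/\Lambda_1$,
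$$[\mu,(I-P)\mu]=\tfrac12\sum_{n,l}\Lambda_2(n,l)|\phi(n)-\phi(l)|^2 .$$
Thus $\ker(I-P)=\mathbb C\Lambda_1$. By Lemma 3, $I-P$ is positive and invertible on the orthogonal complement of this kernel, which consists of the zero-sum sequences.

Now let $f=\sum E_i\mu_i$. Since $E_i\Lambda_1=k(\cdot,0)$ for all $i$, we may arrange that the $\mu_i$ have equal sums. Summing Fourier coefficients gives the first identity in (2). Let $\mu_\circ$ and $g_\circ$ be the averages over $i$ of $\mu_i$ and $g_i=g_i[f]$. The identity becomes
$$Q\mu_\circ=g_\circ,\qquad (I-P)(\mu_i-\mu_\circ)=g_i-g_\circ. \tag{7}$$
Also
$$\|f\|_{\mathcal H}^2=d\,[\mu_\circ,Q\mu_\circ]+\sum_i[\mu_i-\mu_\circ,(I-P)(\mu_i-\mu_\circ)].$$

These formulas give the norm equivalences. They also give unique solvability whenever the $g_i$ have equal sums, that is, whenever the restrictions agree at $0$. By uniqueness, real restrictions give a real $f$.

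The real functions of this form thus make up a closed space. It contains each $k(\cdot,z)$ with $z\in Z$, and none of its nonzero members vanishes on $Z$. It therefore equals $\mathcal U$. ∎

### A.5 Proof of Lemma 5

Choose $s_0\in(-1/2,0)$ so that neither $1-M$ nor $D$ vanishes in $s_0\le\operatorname{Re}z<0$. Choose $s\in[s_0,\sigma)$ with $s>\sigma-1/2$ so that $D$ has no zero in $s\le\operatorname{Re}z<\sigma$.

Since $\sum_{n:n_i=l}\Lambda(n)^2\le\Lambda_1(l)^2$, we have $\|E_i\mu\|_{L^2}\le\|\mu\|_{\ell^2}\le\|\mu\|_{s_0}$. The map $E=\sum_iE_i$ is injective, as its coefficients at $(l,\dots,l)$ show.

**Step 1: differences between modalities.** On $X_{s_0}$, the operator $I-P$ has index one. Its closed range contains the zero-sum elements of $X_\nu$. These are dense, because summation is unbounded in the $X_{s_0}$ norm. So $I-P$ is onto, with kernel $\mathbb C\Lambda_1$.

Let $S$ be a bounded right inverse. By (7), $\mu_i-\mu_\circ=S(g_i-g_\circ)+\lambda_i\Lambda_1$, and summing over $i$ gives $\sum\lambda_i=0$. The terms $\lambda_iE_i\Lambda_1$ cancel, so
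$$\|f-E\mu_\circ\|_{L^2}\le C\sum_i\|g_i\|_s. \tag{8}$$

**Step 2: the common component.** On $X_s$, the operator $Q$ is Fredholm and its range contains $X_\nu$. It is therefore onto. If $\zeta$ does not exist, its index is zero, so it is invertible and (8) finishes the proof.

Otherwise $\ker Q$ has dimension two. For $z\in\{\zeta,\bar\zeta\}$, use (6) and compare each summand with its integral over a unit cube. With $R=\langle l\rangle$,
$$\sum_n\langle n\rangle^zP(n,l)=M(z)R^z+O\Big(R^{\sigma-1}+R^{-q}\!\int\langle\omega\rangle^{\sigma-1}\rho(\omega/R)\,d\omega\Big)=M(z)R^z+O(R^{\sigma-1/2}).$$
Since $D(z)=0$, the functional $\ell_z\circ Q$ on $X_\nu$ has coefficients $O(\langle l\rangle^{\sigma-1/2})$. It extends to a bounded functional $\ell_z'$ on $X_s$.

**Step 3: coordinates on the kernel.** Suppose $\lambda_1\ell'_\zeta+\lambda_2\ell'_{\bar\zeta}$ vanishes on $\ker Q$. Then it factors as a bounded functional on $X_s$ composed with $Q$. Since $QX_\nu=X_\nu$, the functional $\lambda_1\ell_\zeta+\lambda_2\ell_{\bar\zeta}$ is bounded in the $X_s$ norm. That is,
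$$\sum_n|\lambda_1\langle n\rangle^\zeta+\lambda_2\langle n\rangle^{\bar\zeta}|^2\langle n\rangle^{-2s-q}<\infty .$$
As $s<\sigma$ and $\zeta$ is nonreal, this forces $\lambda_1=\lambda_2=0$. So $\ell'_\zeta$ and $\ell'_{\bar\zeta}$ are coordinates on $\ker Q$.

Write $\mu_\circ=S'g_\circ+\mu'$, where $S'$ is a bounded right inverse of $Q$ on $X_s$ and $\mu'\in\ker Q$. Then $\ell'_z(\mu')=\ell_z(g_\circ)+O(\|g_\circ\|_s)$. For real $f$, both values $\ell_z(g_\circ)$ have modulus $|\ell(f)|/d$.

Finally, $\|E\mu'\|_{L^2}$ is a norm on the two-dimensional kernel, so it is comparable to the size of these coordinates. Combining this with (8) proves both inequalities. ∎

### A.6 Proof of Lemma 6

Condition on all masked inputs. The labels are then independent and bounded, with means $m(\tilde x_j)$, and $f_t(x)$ is a linear combination of them. By Lemma 1 with $v=0$, its coefficients have $\ell^2$ norm at most $C$. So $f_t(x)$ has conditional mean $u_t(x)$ and conditional variance at most $C$.

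We have $\hat m_i(n)=\hat f^*(0,\dots,n,\dots,0)$, so $\hat m_i\in X_\nu$. Fix a smooth bump $W$ with $W(0)=1$. The functions $m_i-b_iW(\cdot/h)$ all vanish at $0$, so they are the restrictions of some $v\in\mathcal U$. This $v$ satisfies $\|v\|_{\mathcal H}^2\le Ch^{-2\nu}=Ch^qT$ and $\mathbb E(m-v)^2(\tilde x_t)\le Ch^q$. Lemma 1 gives
$$\mathbb E\|u_t\|_{\mathcal H}^2+\sum_{j<t}\mathbb Er_j^2\le Ch^q(T+t). \tag{9}$$
Since $\theta_j=T^{-1}\sum_{t\ge j}\theta_t$, it follows that $\sum_j\theta_j\mathbb Er_j^2\le Ch^q$.

Independence of $u_t$ and $\tilde x_t$ gives $\mathbb Er_t^2=\sum_ip_i\mathbb E\|g_i[u_t]-\hat m_i\|_{\ell^2}^2$. With (2) and (9), we get
$$\mathbb EN_h(g_i[u_t]-\hat m_i)^2\le C\big(h^{-q}\mathbb Er_t^2+1+t/T\big).$$
Averaging over $t<T$ gives the first displayed bound of the lemma. Averaging with weights $\theta_t$ and applying Jensen's inequality gives the second. ∎

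### A.7 Proof of Lemma 7

Write $w=w_h$. Summation by parts gives
$$\frac{\langle\bar u,w\rangle}{T-1}=\sum_t\theta_t\mathbb E\langle u_{t+1}-u_t,w\rangle. \tag{10}$$
We must show that this equals $\kappa\sum_t\theta_t\mathbb E[w(\tilde x_t)r_t]+o(h^q)$. For the scalar law, this is exact with $\kappa=\eta/(1+\epsilon)$.

For the directional law, (5) turns (10) into
$$\sum_{t,j\ge0}\theta_{t+j}\,\mathbb E\big[w(\tilde x_t)\,c_{t+j,j}\,r_{t+j}\big]. \tag{11}$$
The support of $w$ on $Z$, Lemma 6 and Cauchy–Schwarz give
$$\mathbb E|w(\tilde x_t)|\le Ch^q,\qquad \sum_t\theta_t(\mathbb Er_t^2)^{1/2}\le Ch^{q/2},\qquad \sum_t\theta_t\mathbb E|w(\tilde x_t)r_t|\le Ch^q. \tag{12}$$

**Step 1: isolate the response to one residual.** The sequence $u_{t+j}-u_t$ obeys (1) from the zero state at time $t$, with labels $(m-u_t)(\tilde x_{t+j})$. Let $\alpha_{t,j}$ be the residuals produced instead by the labels $1,0,0,\dots$. Linearity and Lemma 1 give $|\alpha_{t,j}|\le C$ and
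$$|r_{t+j}-\alpha_{t,j}r_t|^2\le C\sum_{l=1}^j(m-u_t)^2(\tilde x_{t+l}).$$
The right side is independent of $\tilde x_t$ and has mean $Cj\,\mathbb Er_t^2$.

By (12) and $|c_{t+j,j}|\le C\beta^j$, replacing $r_{t+j}$ by $\alpha_{t,j}r_t$ in (11) costs $O(h^{3q/2})$. Replacing $\theta_{t+j}$ by $\theta_t$ then costs $O(h^q/T)$. So (11) equals
$$\sum_t\theta_t\mathbb E[w(\tilde x_t)r_tA_t]+o(h^q),\qquad A_t=\sum_{j\ge0}c_{t+j,j}\,\alpha_{t,j}.$$

**Step 2: decouple the gain.** Put $k_l=0$ for $l<0$. Then $A_t=A((k_{t+l})_{l\in\mathbb Z})$ for a fixed function $A$ on the compact product space $(\{k(\cdot,z):z\in Z\}\cup\{0\})^{\mathbb Z}$. The series defining $B_t$ and $A_t$ converge uniformly, so $A$ is uniformly continuous. Let $\kappa$ be its mean when the central entry is $k(\cdot,0)$ and all other entries are i.i.d. copies of $k_t$.

Fix $J$. For $t\ge J$, define $A_t^J$ by replacing $k_t$ with $k(\cdot,0)$, and all entries before time $t-J$ with zero. If $w(\tilde x_t)\ne0$, then $\tilde x_t$ is within $Ch$ of the origin. So there are $\varepsilon_J\to0$ such that, for small $h$, we have $|A_t-A_t^J|\le\varepsilon_J$ on that event, and also $|\mathbb EA_t^J-\kappa|\le\varepsilon_J$.

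Put $r_t^J=(m-u_{t-J})(\tilde x_t)$. Then $|r_t-r_t^J|\le C\sum_{l=1}^J|r_{t-l}|$, and this bound is independent of $\tilde x_t$. By (12), exchanging $r_t$ and $r_t^J$ costs $O(Jh^{3q/2})$.

The variable $A_t^J$ is independent of $(u_{t-J},\tilde x_t)$, so its mean factors out. The terms $t<J$ contribute $O_J(h^q/T)$. Hence (11) equals
$$\kappa\sum_t\theta_t\mathbb E[w(\tilde x_t)r_t]+O(\varepsilon_Jh^q)+o_J(h^q).$$
Let $h\to0$ and then $J\to\infty$.

**Step 3: the gain is positive.** Fix any feature sequence. Enlarge $\mathcal H$ by an orthogonal unit vector $e$, and replace only $k_t$ by $k_t+\lambda e$, with $\lambda$ small. Run the law from the state $-e$ at time $t$, with zero labels.

Mark the perturbed coefficients by a superscript $\lambda$. The residuals are $\lambda\alpha^\lambda_{t,j}$, and the first is $\lambda$. After $J\geq1$ steps, the $e$-coordinate of the state is $-1+\lambda^2\sum_{j<J}c^\lambda_{t+j,j}\alpha^\lambda_{t,j}$. Applying (4) with $v=0$ and $V_t=\epsilon$ gives
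$$\epsilon\Big(1-\lambda^2\sum_{j<J}c^\lambda_{t+j,j}\alpha^\lambda_{t,j}\Big)^2\le V_{t+J}\le\epsilon-c_0\lambda^2 .$$
Letting $\lambda\to0$ and then $J\to\infty$ yields $A\ge c_0/(2\epsilon)$. Thus $\kappa>0$. ∎

### A.8 Proof of Lemma 8

**Step 1: rescale.** Let $\mu_i$ represent $\bar u$ as in Lemma 4. On the cube of side $h$ centered at $hn$, set
$$G_{i,h}=h^{-q}(g_i[\bar u]-\hat m_i)(n),\qquad Y_{i,h}=h^{-q}\mu_i(n).$$
By Lemmas 4 and 6, these are bounded in $L^2((1+|\omega|^a)d\omega)$ and $L^2(|\omega|^ad\omega)$, respectively. Pass to any subsequence with weak limits $G_i$ and $Y_i$, and put $F_i(z)=\int G_i(\omega)|\omega|^zd\omega$.

For $0\le\operatorname{Re}z<\nu$, the step functions $(h\langle n\rangle)^z$ converge to $|\omega|^z$ in $L^2((1+|\omega|^a)^{-1}d\omega)$. Taking $z=0$ and $z=\zeta$ gives
$$F_i(0)=\lim\bar u(0)-b_i,\qquad h^\zeta\ell(\bar u)\to\sum_iF_i(\zeta). \tag{13}$$

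**Step 2: identify the limit equations.** Use the decomposition from A.3 with $s=\nu$. Under unitary dilation, $K_s$ is unchanged except that its cutoff moves from $1$ to $h$. The compact remainder disappears in the weak limit, since unitary dilates of a fixed test function tend weakly to zero. The rescaled $\hat m_i$ has norm $O(h^\nu)$ in $L^2(|\omega|^ad\omega)$. So (2) becomes
$$G_i(\omega)=Y_i(\omega)+\sum_{j\ne i}\int|v|^{-q}\rho(\omega/|v|)\,Y_j(v)\,dv. \tag{14}$$

Next, $\langle\bar u,w_h\rangle=\sum_{i,n}\mu_i(n)h^q\widehat W_i(hn)/\Lambda_1(n)$. Divide the identity of Lemma 7 by $h^q$, and use (6), $T=h^{-a}$ and Parseval's identity. In the limit,
$$\sum_i\int\big(\kappa c_1p_iG_i+|\omega|^aY_i\big)\widehat W_i\,d\omega=0 \tag{15}$$
for every test tuple. Replacing $G_i$ and $Y_i$ by their radial averages preserves (13)–(15).

**Step 3: recognize the minimizer.** By the Paley–Wiener theorem for a strip, $G\mapsto F$ maps the radial functions in $L^2((1+|\omega|^a)d\omega)$ onto $H^2$. For $-q/2\le s\le\nu$,
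$$\int|F(s+\mathrm i\tau)|^2d\tau=c_q\int|G|^2|\omega|^{2s+q}d\omega .$$
On $\operatorname{Re}z=\nu$, equation (14) says that the transform of $Y$ is $\mathbf M^{-1}F$.

Radial $C_c^\infty$ functions are dense in the radial Sobolev space of order $a/2$, and the transform of $\widehat W_i$ takes the value $W_i(0)$ at $z=0$. So the transforms of test tuples span a dense subspace of $\{F'\in(H^2)^d:F'(0)\in\mathbb C\mathbf 1\}$.

Equation (15) says that $F$ is $\mathcal E_{\kappa c_1p}$-orthogonal to that space. By (13), $F$ is the constrained minimizer of $\mathcal E_{\kappa c_1p}$. Every subsequence gives the same minimizer, so $h^\zeta\ell(\bar u)\to L_{\kappa c_1p}(b)$.

Finally, $\mathcal E_{\lambda p}(\lambda^{z/a}F)=\lambda^{2\nu/a}\mathcal E_p(F)$ for $\lambda>0$. Hence
$$L_{\lambda p}(b)=\lambda^{\zeta/a}L_p(b), \tag{16}$$
and the lemma follows. ∎

### A.9 Proof of Lemma 9

Take $b=(1,0,\dots,0)$ and $p=(\lambda,1,\dots,1)$ with $\lambda\geq1$. By symmetry, the last $d-1$ components of the minimizer $F^\lambda$ coincide.

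Let $F^\infty=(0,\varphi,\dots,\varphi)$ minimize the energy among tuples of that form with $\varphi(0)=1$. It is admissible for every $\lambda$, and its energy does not depend on $\lambda$.

Comparison with $F^\infty$ shows that $F^\lambda$ is bounded, and that the left boundary values of $F_1^\lambda$ tend to zero in $L^2$ as $\lambda\to\infty$. Any weak limit therefore has first component zero, is admissible, and has energy at most that of $F^\infty$. It must equal $F^\infty$. Thus $L_p(b)\to(d-1)\varphi(\zeta)$.

Suppose $\varphi(\zeta)=0$. Let $\chi$ map the strip conformally onto the unit disc, with $\chi(\zeta)=0$. Then $\chi(0)\varphi/\chi$ lies in $H^2$ and equals $1$ at the origin. The energy of $(0,\varphi,\dots,\varphi)$ depends only on the boundary modulus of $\varphi$. So this substitution multiplies it by $|\chi(0)|^2<1$, a contradiction. Hence $L_p(b)\ne0$ for large $\lambda$.

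The minimizer solves a coercive linear equation that depends affinely on $p$. So $L_p(b)$ is real-analytic on $(0,\infty)^d$, and it is not identically zero. Its zero set is closed and null, and by (16) it is a cone. Normalizing $p$ proves the lemma. ∎

### A.10 Proof of Proposition 1

**Step 1: upper bound.** Lemma 5 and (3) give
$$\|u_t\|_{L^2}\le C+Ch^{-\sigma}\sum_iN_h(g_i[u_t]-\hat m_i).$$
By Lemma 6, $\bar R_T\le Ch^{-2\sigma}=CT^\gamma$. Lemma 2 identifies the cases with $\gamma=0$.

**Step 2: lower bound.** Suppose $\sigma>0$ and $L_p(b)\ne0$. Lemmas 5, 6 and 8, together with (3), give $\|\bar u\|_{L^2}\ge ch^{-\sigma}-Ch^{-s}-C$, where $s<\sigma$. Put $R_t=\mathbb E\|f_t-f^*\|_{L^2}^2$. For large $T$, Jensen's inequality yields
$$\sum_t\theta_tR_t\ge\|\bar u-f^*\|_{L^2}^2\ge cT^\gamma .$$
By Step 1, the terms with $t\ge JT$ contribute at most $CT^\gamma\sum_{j\ge J}e^{-j}(j+1)^{1+\gamma}$. For a large fixed $J$, this is below $cT^\gamma/2$. As $\theta_t\le1/T$, we obtain $\sum_{t<JT}R_t\ge cT^{1+\gamma}/2$. Monotonicity of the partial sums extends the bound to all large horizons.

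**Step 3: targets.** The map $f^*\mapsto L_p(b)$ is continuous and linear. The cosine target has $b=(1,0,\dots,0)$, so for $p\in\mathcal P$ the kernel of this map is a proper closed subspace that excludes it. The same $b$ arises from a multiple of $E_1\mu\in\mathcal U$, where $\mu$ is the indicator of $\{\pm(1,0,\dots,0)\}\subset\mathbb Z^q$. ∎

### A.11 Proof of Proposition 2

By the density used in A.8, there is a real radial $W\in C_c^\infty(\mathbb R^q)$ with $|W|\le1$ and $\int\widehat W|\omega|^\zeta d\omega\ne0$. Take $W_i=W$ for all $i$. A Riemann sum gives $h^\zeta\ell(w_h)\to d\int\widehat W|\omega|^\zeta d\omega$.

Lemma 5 and (3) then give $\|w_h\|_{L^2}\ge ch^{-\sigma}$ for small $h$. Also $\|w_h\|_{\mathcal H}\le Ch^{-\nu}$ and $\sup_Z|w_h|\le1$. These estimates hold for every small real $h$. The function $f=\delta w_h$ with $h=(C\delta)^{1/\nu}$ therefore has the three stated properties.

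The all-zero label sequence is admissible for both targets $f$ and $-f$. Any output, deterministic or randomized, has expected $L^2$ distance at least $\|f\|_{L^2}$ from one of them. ∎
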